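# Learning the Kernel of Nu Support Vector Machines by Margin Alone: Minimax Rates for Every Smoothness on Closed Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Can the margin alone select a good kernel function from noisy examples? We study the hard-margin ν-SVM whose kernel maximizes the margin among mixtures of the orthogonal (identity) kernel and Gaussian kernels wider than a nearest-neighbor distance. This machine fits every label and uses no validation set. We assume that the inputs have a density bounded above and below on an unknown compact smooth $d$-dimensional manifold without boundary, and that the class probabilities are bounded away from zero and one and have smoothness $s$. For every $s>0$, the clipped output estimates the conditional mean of the label from $N$ examples with mean squared error $O(N^{-2s/(2s+d)})$, and the average generalization error exceeds the Bayes error by $O(N^{-s/(2s+d)})$. Both rates are minimax optimal, with no logarithmic loss. The learned kernel nevertheless converges to the orthogonal extreme. Mixing is essential: if the margin selects a single width and $s>d/2$, the worst-case squared error decays more slowly than $N^{-1/2}$.

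**Index Terms**—Asymptotic properties, generalization ability, learning kernels, minimax rate, ν-SVM.

## I. INTRODUCTION

A support vector machine (SVM) separates examples with the largest margin in a feature space determined by a kernel function [1], [2]. Its generalization ability depends strongly on that function. Keerthi and Lin [3] described the limits of the Gaussian SVM as its parameters tend to zero or infinity. Ikeda [4] studied the ν-SVM with normalized feature vectors at two extremes. Nearly orthogonal feature vectors give the center of gravity of the examples, and nearly identical ones give a linear SVM. He concluded that neither extreme generalizes well, and left open the problem of finding a guideline for kernel selection.

The most direct guideline is to maximize the margin over the kernel as well. Lanckriet *et al.* [5] formulated this as a convex problem and observed that including the identity matrix among the candidates also learns the quadratic soft-margin constant. See [6] for a related criterion and [7] for continuous mixtures. When labels are noisy, however, there is reason to distrust this rule. Every label is fitted, and a narrow Gaussian absorbs noise at almost the same price in margin as the identity does.

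Earlier analyses do not settle the matter. Sharp bounds in terms of the margin $\gamma$ have order $1/(N\gamma^2)$ [8], which does not vanish in our setting. Uniform bounds for learned Gaussian kernels [9], [10] contain terms of order at least $N^{-1/2}$. The fast rates for multiple kernel learning in [11] use additional penalties and conditions limiting the dependence among the kernels. Gaussian SVMs attain minimax rates up to an arbitrarily small power of $N$ [12] or a logarithmic factor [13], for more general inputs than ours, when their parameters are selected on a validation set. Haas *et al.* [14] showed that interpolation with a smooth kernel plus a spike is nearly optimal for a suitably prescribed spike height. Chhor *et al.* [15] constructed adaptive interpolators by aggregating local polynomial estimators.

The purpose of this paper is to prove that the margin itself makes an optimal choice, at every degree of smoothness. We assume that the inputs have a density bounded above and below on a closed smooth manifold and that the labels are noisy everywhere. We exclude positive widths below a nearest-neighbor distance. The machine is not told the manifold, its dimension, the smoothness or the noise level.

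The mechanism resembles levelwise shrinkage [16], and the optimization problem is a relative of the group square-root lasso [17]. Two difficulties are specific to our problem. First, the implicit penalty equals the noise level, whereas the usual lasso argument needs it to be larger by a constant factor. Second, Gaussians of different widths could cancel one another. We deal with both by using the fact that every selected width meets its optimality constraint with equality. This takes the squared error below $N^{-1/2}$, as is required when $s>d/2$.

Section II formulates the machine. Section III proves the rates. Section IV describes the learned kernel and shows that a single width does not suffice. Section V concludes the paper, and auxiliary estimates are proved in the Appendices.

## II. THE NU SVM WITH A LEARNED KERNEL

### A. Formulation

Let $(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i=1,\dots,N$, be examples with distinct inputs. We index Gaussian kernels by the inverse width $t$:

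$$K_t(x,x')=e^{-t^2|x-x'|^2/2}\quad(0\le t<\infty),\qquad K_\infty(x,x')=\mathbf 1\{x=x'\}.\tag{1}$$

All feature vectors coincide for $K_0$, and they are mutually orthogonal for $K_\infty$.

Put $k=\lceil\log^3N\rceil$, and let $1/t_N$ be the largest distance from an input to its $k$th nearest neighbor. Let $\Theta$ be any closed subset of $[0,t_N]$ containing $0$ and all powers of two in $[1,t_N]$. Thus we may use either the whole interval or a finite dyadic grid. For a probability measure $\pi$ on $\Theta\cup\{\infty\}$, define the normalized kernel

$$K_\pi=\pi_\infty K_\infty+\int_\Theta K_t\,d\pi(t).\tag{2}$$

The ν-SVM with hard margins and homogeneous hyperplanes finds the point nearest the origin in the convex hull of the signed feature vectors [4]. Its squared margin is

$$\gamma(\pi)^2=\min_{\alpha_i\ge0,\ \sum_i\alpha_i=1}\ \sum_{i,j}\alpha_i\alpha_jy_iy_jK_\pi(x_i,x_j).\tag{3}$$

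From now on, $\pi$ is any measurably chosen maximizer of (3), and $\gamma=\gamma(\pi)$. With a minimizer $\alpha$, the output is

$$f(x)=\gamma^{-2}\sum_i\alpha_iy_iK_\pi(x_i,x).\tag{4}$$

It does not depend on the choice of $\alpha$. It satisfies $y_if(x_i)\ge1$, with equality when $\alpha_i>0$. The machine classifies by the sign of $f$. We write $[f]$ for $f$ clipped to $[-1,1]$.

### B. Assumptions and Notation

Let $M\subset\mathbb R^n$ be a compact connected $C^\infty$ submanifold without boundary, of dimension $d\ge1$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(M)$ with the volume measure. The latter also denotes the pairing of a measure with a function.

Let $\Delta\ge0$ be the Laplace–Beltrami operator and $\Lambda=(1+\Delta)^{1/2}$. Let $\Pi_T$ be the projection onto the eigenspaces of $\Lambda$ with eigenvalues at most $T$. Weyl's law gives $\operatorname{rank}\Pi_T\sim\mathrm{const}\cdot T^d$.

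Fix $s,L>0$ and $0<c_0\le\min\{1/2,\operatorname{vol}M,1/\operatorname{vol}M\}$. The examples are independent draws from a distribution with the following properties.

- **(A1)** The input has a density $p$ on $M$ with $c_0\le p\le1/c_0$.
- **(A2)** The function $\eta(x)=\mathbb E[y\mid x]$ satisfies $|\eta|\le1-c_0$.
- **(A3)** The function $\eta$ has smoothness $s$, in the sense that
$$\|(I-\Pi_T)\eta\|\le LT^{-s}\qquad(T\ge1).\tag{5}$$

Condition (A3) describes a ball of the Besov space $B^s_{2,\infty}$. It holds on the Sobolev ball $\|\Lambda^s\eta\|\le L$. The density need not be continuous.

Positive constants $c,C$, and those implied by $\asymp$, depend only on $M,s,L,c_0$ unless stated otherwise. We take $N$ sufficiently large in terms of these quantities. We put

$$\langle u,v\rangle_N=\frac1N\sum_iu_iv_i,\qquad \varepsilon_i=y_i-\eta(x_i),$$

and write $\|\cdot\|_N$ for the associated norm. Functions appearing in these expressions are evaluated at the inputs. Finally, let

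$$\bar t=\max\{t,1\},\qquad W_T=1+\Lambda/T,\qquad H_t=(2\pi)^{d/2}e^{-\Lambda^2/(2t^2)},$$

where the $\pi$ in $H_t$ is the circle constant. We also use $K_t$ for the integral operator of the kernel (1) on $M$.

The next two lemmas consist of standard estimates. They are proved in Appendices I and II.

**Lemma 1:** For every even integer $m\ge0$, with constants depending also on $m$,

$$\|W_{\bar t}^mK_tW_{\bar t}^m\|\le C\bar t^{-d}\qquad(0\le t<\infty),\tag{6}$$

$$\|W_t^m(t^dK_t-H_t)W_t^m\|\le Ct^{-1/2}\qquad(1\le t<\infty).\tag{7}$$

Moreover, every finite signed measure $\mu$ on $M$ satisfies

$$\|\Lambda^mK_t\mu\|\le C\bar t^{\,m-d/2}\langle\mu,K_t\mu\rangle^{1/2}.\tag{8}$$

Now fix an even integer $m\ge\max\{10d,s+d+1\}$, and put $\delta=(k^{9/10}/N)^{1/d}$. Note that $\|W_T^mu\|\asymp\|u\|+T^{-m}\|\Lambda^mu\|$.

**Lemma 2:** There is an event $\mathcal E$ of probability at least $1-1/N$ on which

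$$t_N^d\asymp N/k,\qquad \delta t_N\asymp k^{-1/(10d)},\tag{9}$$

and every smooth function $u$ satisfies

$$\|u\|_N\le C\|W_{1/\delta}^mu\|,\tag{10}$$

$$\|u\|\le C\|(-yu)_+\|_N+C\delta^m\|\Lambda^mu\|,\tag{11}$$

$$\|(1-yu)_+\|_N\ge c\quad\text{if }\ \delta^m\|\Lambda^mu\|\le c,\tag{12}$$

$$|\langle\varepsilon,u\rangle_N|\le C\Big(\frac{S^d\log N}{N}\Big)^{1/2}\|W_S^mu\|\qquad(1\le S\le N).\tag{13}$$

### C. Optimality Conditions

The quadratic form in (3) is linear in $\pi$ and convex in $\alpha$, and both variables range over compact convex sets. By the minimax theorem [18], we can choose $\alpha$ so that $(\pi,\alpha)$ is a saddle point, as in [5], [7]. With $r_i=y_i\alpha_i/\gamma^2$, this gives

$$\sum_{i,j}r_ir_jK_t(x_i,x_j)\le\gamma^{-2}\le N\qquad(t\in\Theta\cup\{\infty\}).\tag{14}$$

The first inequality is an equality on the support of $\pi$. The second holds because $K_\infty$ alone has squared margin $1/N$.

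Let $g=\int_\Theta\sum_ir_iK_t(x_i,\cdot)\,d\pi(t)$ be the smooth part of $f$. Then $f=g$ away from the inputs, while $f(x_i)=g(x_i)+\pi_\infty r_i$. The conditions following (4) therefore give

$$\rho_i:=\pi_\infty r_i=y_i\,(1-y_ig(x_i))_+.\tag{15}$$

We call $\rho$ the residual. Let $\mu$ be the signed measure with mass $\rho_i$ at $x_i$.

**Lemma 3:** On $\mathcal E$, we have $\pi_\infty>0$, $\|g\|\le C$ and $c\le\|\rho\|_N\le1$. The measure $\lambda=\pi|_\Theta/\pi_\infty$ satisfies

$$g=\int K_t\mu\,d\lambda(t),\tag{16}$$

$$\langle\mu,K_t\mu\rangle\le N\|\rho\|_N^2\quad(t\in\Theta),\quad\text{with equality on }\operatorname{supp}\lambda.\tag{17}$$

*Proof:* By (14) at $t=\infty$, we have $\|\rho\|_N\le1$. By (8), (9) and (14),

$$\delta^m\|\Lambda^mg\|\le C(\delta t_N)^m(N/t_N^d)^{1/2}\le Ck^{-1/2}.$$

Hence (11) and (15) give $\|g\|\le C$, and (12) gives $\|\rho\|_N\ge c$. In particular $\pi_\infty>0$, so $\sum_ir_i^2=\gamma^{-2}$. Multiplying (14) by $\pi_\infty^2$ proves (17), and (16) restates the definition of $g$. ∎

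We will compare the residual with the noise. Put $e=\varepsilon-\rho$ and $v=g-\eta$. Since $y_i\varepsilon_i=|\varepsilon_i|$, (15) gives $y_ie_i=\min\{y_iv(x_i),|\varepsilon_i|\}$. It follows that

$$e_i^2\le e_iv(x_i),\qquad |e_i|\ge(-y_iv(x_i))_+,\qquad \rho_i^2\ge\varepsilon_i^2-2\varepsilon_iv(x_i)+e_i^2.\tag{18}$$

## III. ASYMPTOTIC PROPERTIES OF THE SOLUTION

Let $\operatorname{err}(f)$ be the probability of misclassifying a new example, and let $\operatorname{err}^*$ be the Bayes error. Put $h=N^{-s/(2s+d)}$.

**Theorem 1:** For every $s>0$, under (A1)–(A3), the machine of Section II-A satisfies

$$\mathbb E\|[f]-\eta\|^2\le Ch^2,\qquad \mathbb E\operatorname{err}(f)-\operatorname{err}^*\le Ch.\tag{19}$$

No learning rule improves either order uniformly over (A1)–(A3). These are the classical lower bounds [19], [20], and their proof applies in one chart of $M$. Take $p$ uniform and $T=N^{1/(2s+d)}$. Let $\eta$ be a sum of about $T^d$ disjoint smooth bumps of radius about $1/T$ and heights $\pm cT^{-s}$. Changing one sign changes the law of the sample by a bounded Kullback–Leibler divergence, and Assouad's lemma [21] gives both lower bounds.

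The proof of Theorem 1 has three parts. The inequality in (17) bounds the spectrum of the residual. The equality then bounds the weight of each width by the error. Finally, a second use of the equality bounds the error by these weights.

We work on $\mathcal E$. Let $T_*=2^{j_*}$ be a power of two within a factor two of $N^{1/(2s+d)}$, so that $T_*^{-s}\asymp(T_*^d/N)^{1/2}\asymp h$. The factor $\Gamma(\tau)=1+k\tau/t_N$ will account for the absence of constraints beyond $t_N$. Since $k^8T_*\le t_N$ for large $N$,

$$\Gamma(\tau)\le1+\min\{k,(\tau/T_*)^{1/8}\}\qquad(1\le\tau\le t_N).\tag{20}$$

### A. Spectrum of the Residual

**Lemma 4:** Let $F(\tau)=\|W_\tau^{-m}\mu\|^2$. For $1\le\tau\le t_N$,

$$F(\tau)\le CN\tau^d\,\Gamma(\tau),\qquad \|\Pi_\tau\mu\|^2\le CN\tau^d.\tag{21}$$

*Proof:* The function $F$ is finite and nondecreasing, and $F(2\tau)\le4^mF(\tau)$. By (10), $|\langle\mu,u\rangle|\le N\|u\|_N\le CN\|W_{1/\delta}^mu\|$. Thus $F(1/\delta)\le CN^2$.

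Let $\tau\in[1,t_N]$ be a power of two. Then (7) and (17) give

$$\langle\mu,H_\tau\mu\rangle\le N\tau^d+C\tau^{-1/2}F(\tau).\tag{22}$$

For $A\ge2$, treating $x\le A$ and $x>A$ separately shows that

$$(1+x)^{-2m}\le C_Ae^{-x^2/2}+(2/A)^{2m}(1+x/A)^{-2m}\qquad(x\ge0).$$

Fix a power of two $A$ with $2(2/A)^{2m}\le A^{-d-1}$, and apply this inequality with $x=\Lambda/\tau$. When $\tau$ exceeds a constant, the last term of (22) can be absorbed, which leaves

$$F(\tau)\le CN\tau^d+A^{-d-1}F(A\tau).$$

Iterate until the argument first exceeds $t_N$. It is then at most $At_N\le1/\delta$, so

$$F(\tau)\le CN\tau^d+C(\tau/t_N)^{d+1}N^2\le CN\tau^d\Gamma(\tau).$$

Monotonicity and doubling extend this to all $\tau\in[1,t_N]$.

By (20), the right-hand side of (22) is now at most $CN\tau^d$. The second bound follows from $\|\Pi_{2\tau}\mu\|^2\le C\langle\mu,H_\tau\mu\rangle$. ∎

### B. Different Widths Do Not Cancel

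Let $I_0=[0,2)$ and $I_j=[2^j,2^{j+1})$ for $j\ge1$. For $2^j\le t_N$, put

$$g_j=\int_{I_j}K_t\mu\,d\lambda(t),\qquad z_j=\sqrt N\,2^{-jd/2}\lambda(I_j),\qquad \Gamma_j=\Gamma(2^j).\tag{23}$$

By (8) and (17),

$$\|g_j\|+2^{-jm}\|\Lambda^mg_j\|\le Cz_j.\tag{24}$$

Define also $g_0^\circ=0$ and $g_j^\circ=\int_{I_j}t^{-d}H_t\mu\,d\lambda(t)$ for $j\ge1$. By (7) and (21), or by (24) when $j=0$,

$$\|g_j-g_j^\circ\|+2^{-jm}\|\Lambda^m(g_j-g_j^\circ)\|\le C2^{-j/2}\Gamma_j^{1/2}z_j.\tag{25}$$

Let $D=\|g-\eta\|$, which is at most $C$ by Lemma 3. The next lemma is the main step. It says that a large weight $z_j$ cannot be hidden in the sum $g=\sum_jg_j$.

**Lemma 5:** For all $j$,

$$z_j\le C\Gamma_j^{2/3}(D+2^{-js}).\tag{26}$$

If $1\le l\le j_*$, $A\ge1$ and $A2^l\le t_N$, then

$$\sum_{j\ge l}\|\Pi_{A2^l}\,g_j\|\le CA^{d/2}(D+2^{-ls}).\tag{27}$$

*Proof:* *Step 1: a selected width forces residual energy at its own frequency.* Suppose that $z_j>0$, and let $\tau$ be the smallest point of $\operatorname{supp}\lambda\cap I_j$. By the equality in (17), together with (7), (20) and (21),

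$$\langle\mu,H_\tau\mu\rangle\ge N\tau^d\big(\|\rho\|_N^2-C\tau^{-1/2}\Gamma(\tau)\big)\ge c_1N\tau^d,$$

provided that $j$ is at least a constant $j_0$.

By (21), the frequencies up to $a\tau$, where $a<1$, contribute at most $Ca^dN\tau^d$ to the left-hand side. The frequencies above $A_\tau\tau$ contribute at most

$$C\sup_{x\ge A_\tau}e^{-x^2/2}(1+x)^{2m}\,F(\tau)\le Ce^{-A_\tau^2/4}N\tau^d\Gamma(\tau).$$

Take a small constant $a$, and take $A_\tau=C'\sqrt{\log(2\Gamma(\tau))}$ with a large constant $C'$. The function $\psi=(\Pi_{A_\tau\tau}-\Pi_{a\tau})\mu$ then satisfies

$$\langle\psi,H_\tau\mu\rangle\ge\tfrac12c_1N\tau^d,\qquad \|\psi\|\le(1+A_\tau)^mF(\tau)^{1/2}\le C\sqrt N\,2^{jd/2}\Gamma_j^{2/3}.$$

Since $\psi$ is a spectral projection of $\mu$, we have $\langle\psi,H_t\mu\rangle=\langle\psi,H_t\psi\rangle$. This is nonnegative and nondecreasing in $t$. Hence $g^\circ=\sum_ig_i^\circ$ satisfies

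$$\langle\psi,g^\circ\rangle\ge\int_{I_j}t^{-d}\langle\psi,H_\tau\mu\rangle\,d\lambda(t)\ge c\sqrt N\,2^{jd/2}z_j.$$

The left-hand side is at most $\|\psi\|\,\|(I-\Pi_{a\tau})g^\circ\|$. Write $g^\circ=(g-\eta)+\eta-\sum_i(g_i-g_i^\circ)$, and use (5) and (25). For $j\ge j_0$, we obtain

$$z_j\le C\Gamma_j^{2/3}\Big(D+2^{-js}+\sum_i\min\{1,2^{(i-j)m}\}\,2^{-i/2}\Gamma_i^{1/2}z_i\Big).\tag{28}$$

This is trivially true when $z_j=0$.

*Step 2: absorbing the sum.* For any $Y\ge0$, put

$$b_j=D+2^{-js}+Y2^{-j(s+d)},\qquad X=\max_j\frac{z_j}{\Gamma_j^{2/3}b_j}.$$

We have $b_i\le2^{(j-i)_+(s+d)}b_j$, and (20) gives $2^{-i/2}\Gamma_i^{7/6}\le C2^{-i/4}$. Since $m\ge s+d+1$, (28) implies

$$\frac{z_j}{\Gamma_j^{2/3}b_j}\le C_1(1+2^{-j/4}X)\qquad(j\ge j_0),$$

with $C_1$ independent of $Y$.

Choose a constant $j_1\ge\max\{j_0,1\}$ with $C_12^{-j_1/4}\le1/2$, and set $Y=\sqrt N\,\lambda([0,2^{j_1}))$. For $j<j_1$ we have $z_j\le Y$. Therefore $X\le\max\{2C_1,2^{j_1(s+d)}\}$, that is,

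$$z_j\le C\Gamma_j^{2/3}b_j\quad\text{for all }j.\tag{29}$$

For $j\ge1$ and $1\le T\le t_N$, (21) and (25) give

$$\|\Pi_Tg_j\|\le\|\Pi_Tg_j^\circ\|+\|g_j-g_j^\circ\|\le C\big((T2^{-j})^{d/2}+2^{-j/2}\Gamma_j^{1/2}\big)z_j.$$

If $j\ge l$ and $l\le j_*$, then $\Gamma_j\le2\cdot2^{(j-l)/8}$ by (20). Summing the geometric series, we find, for $l$ and $A$ as in the statement,

$$\sum_{j\ge l}\|\Pi_{A2^l}\,g_j\|\le CA^{d/2}b_l.\tag{30}$$

*Step 3: the widest kernels.* It remains to prove $Y\le C$. Let $l\ge j_1$ and $A\ge1$ be constants to be chosen. Put $T=A2^l$, $q=\lambda([0,2^l))$ and $g_<=\sum_{j<l}g_j$. Integrating the equality in (17) gives

$$N\|\rho\|_N^2\,q=\langle\Pi_T\mu,\Pi_Tg_<\rangle+\langle\mu,(I-\Pi_T)g_<\rangle.$$

For large $N$ we have $T\le T_*$, so $\Gamma(T)\le2$. By (8) and (21), the last term is at most

$$CF(T)^{1/2}T^{-m}\|\Lambda^mg_<\|\le CNq\,A^{d/2-m}.$$

Fix $A$, independently of $l$, so that this is at most half of the left-hand side. Since $g_<=g-\sum_{j\ge l}g_j$, (21) and (30) now give

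$$Y\le\sqrt N\,q\le C2^{ld/2}(\|g\|+b_l)\le C2^{ld/2}\big(1+Y2^{-l(s+d)}\big).$$

Here $C$ does not depend on $l$. A sufficiently large constant $l$ therefore gives $Y\le C$. Now (29) and (30) become (26) and (27). ∎

### C. Proof of Theorem 1

Put $B=D+h$. Split the smooth part into wide and narrow components,

$$g_L=\sum_{j<j_*}g_j,\qquad g_H=\sum_{j\ge j_*}g_j,$$

and let $\lambda_H=\lambda([T_*,t_N])$. By (20) and (26), $z_j\le Ck^{2/3}B$ for $j\ge j_*$. Using also (9) and (24), we get

$$\|\Lambda^mg_L\|\le CT_*^mB,\qquad \|\Lambda^mg\|\le Ct_N^mk^{2/3}B,\qquad \lambda_H\le Ck^{1/6}B.\tag{31}$$

Let $T=AT_*$, where the constant $A\ge1$ will be fixed at the end. In this subsection, $C$ is independent of $A$, and $C_A$ may depend on it. Put

$$\eta'=\eta-\Pi_T\eta,\qquad u=g-\Pi_T\eta,$$

so that $v=u-\eta'$. By (5), $\|\eta'\|\le Ch$ and $\|\Lambda^m\Pi_T\eta\|\le CT^{m-s}$. Together with (9) and (31), this gives

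$$\|u\|\le CB,\qquad \delta^m\|\Lambda^mu\|=o(1)B.\tag{32}$$

Let $\mu_\varepsilon$ be the measure with mass $\varepsilon_i$ at $x_i$, and let $U_t=\sum_{i\ne j}\varepsilon_i\varepsilon_jK_t(x_i,x_j)$. We collect the remaining random terms in

$$\zeta=\|\eta'\|_N+\frac{\|\Pi_T\mu_\varepsilon\|}{N}+k^{1/6}|\langle\varepsilon,\eta'\rangle_N|+\frac{k^{2/3}}{N^{3/2}}\sum_{1\le j\le\log_2N}2^{jd/2}\sup_{t\in I_j}|U_t|.\tag{33}$$

This variable does not involve the learned kernel. Appendix III shows that $\mathbb E\zeta^2\le C_Ah^2$.

The second inequality in (18) gives $\|(-yu)_+\|_N\le\|e\|_N+\zeta$. Hence (11) and (32) imply

$$B\le C(\|e\|_N+h+\zeta).\tag{34}$$

For the converse direction, put $w=\Pi_T(g_L-\eta)$. The first inequality in (18) gives

$$\|e\|_N^2\le\langle e,v\rangle_N=\langle e,w\rangle_N+\langle e,(I-\Pi_T)g_L-\eta'\rangle_N+\langle e,g_H\rangle_N.\tag{35}$$

We bound the three terms in turn.

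*Low frequencies.* Since $w=\Pi_T(g-\eta)-\Pi_Tg_H$, (27) gives $\|w\|\le C_AB$. Therefore, by (21),

$$\langle e,w\rangle_N\le N^{-1}\big(\|\Pi_T\mu_\varepsilon\|+\|\Pi_T\mu\|\big)\|w\|\le C_AB(h+\zeta).$$

*High frequencies of the wide components.* By (10), (31) and $\delta\le1/T$,

$$\|(I-\Pi_T)g_L\|_N\le C(T^{-m}+\delta^m)\|\Lambda^mg_L\|\le CA^{-m}B.$$

The second term of (35) is thus at most $\|e\|_N(CA^{-m}B+\zeta)$.

*Narrow components.* Let $G$ be the Gram matrix of $\int_{[T_*,t_N]}K_t\,d\lambda(t)$. It is positive semidefinite, its diagonal entries equal $\lambda_H$, and $(G\rho)_i=g_H(x_i)$. The equality in (17) says that $\rho^{\mathsf T}G\rho=N\lambda_H\|\rho\|_N^2$. Expanding $\varepsilon=\rho+e$, we obtain

$$N\lambda_H\|\varepsilon\|_N^2+\int_{[T_*,t_N]}U_t\,d\lambda(t)=\varepsilon^{\mathsf T}G\varepsilon\ge N\lambda_H\|\rho\|_N^2+2N\langle e,g_H\rangle_N.$$

By (18), $\|\varepsilon\|_N^2-\|\rho\|_N^2\le2\langle\varepsilon,v\rangle_N$. Hence

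$$\langle e,g_H\rangle_N\le\lambda_H\langle\varepsilon,u\rangle_N-\lambda_H\langle\varepsilon,\eta'\rangle_N+\frac1{2N}\int_{[T_*,t_N]}U_t\,d\lambda(t).\tag{36}$$

Apply (13) with $S=1/\delta$, and recall that $\log N\le k^{1/3}$. By (31) and (32), the first term of (36) is at most

$$Ck^{1/6}B\cdot k^{1/6-9/20}B=Ck^{-7/60}B^2.$$

The other two terms are at most $CB\zeta$, by (31), (33) and $\lambda(I_j)\le Ck^{2/3}B\,2^{jd/2}/\sqrt N$.

Substituting the three bounds in (35) and using $ab\le(a^2+b^2)/2$, we find

$$\|e\|_N^2\le\big(CA^{-2m}+o(1)\big)B^2+C_A(h+\zeta)(B+\zeta).$$

Combine this with (34), and take first $A$ and then $N$ sufficiently large. We conclude that

$$B+\|e\|_N\le C(h+\zeta)\qquad\text{on }\mathcal E.\tag{37}$$

Since $f=g$ almost everywhere and $|\eta|\le1$, we have $\|[f]-\eta\|\le D\le B$ on $\mathcal E$. Outside $\mathcal E$, this norm is bounded by a constant, and $\Pr(\mathcal E^c)\le1/N\le h^2$. This proves the first bound in (19). The second follows from the standard inequality $\operatorname{err}(f)-\operatorname{err}^*\le\int_M|[f]-\eta|\,p$. ∎

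## IV. THE LEARNED KERNEL AND THE EXTREME CASES

### A. Feature Vectors Become Almost Orthogonal

The proof also shows which kernel the margin selects.

**Theorem 2:** Under (A1)–(A3), the machine of Section II-A has the following properties.

1. The learned kernel approaches the orthogonal extreme:
$$\mathbb E\sup_{x\ne x'}K_\pi(x,x')^2\le\mathbb E(1-\pi_\infty)^2\le Ch^2\log N.$$
2. Its coefficients satisfy
$$\mathbb E\,\frac1N\sum_i\big(\pi_\infty\gamma^{-2}\alpha_i-|\varepsilon_i|\big)^2\le Ch^2.$$
3. Suppose also that $\|(I-\Pi_T)\eta\|\ge L'T^{-s}$ for all $T\ge1$, where $L'>0$. For any fixed $a>0$, with probability tending to one,
$$\int_{[T,t_N]}t^{-d}\,d\pi(t)\asymp N^{-1/2}T^{-s-d/2}\quad\text{for all }\ 2\le T\le N^{1/(2s+d)-a}.\tag{38}$$
Here the constants may depend also on $L'$.

*Proof:* On $\mathcal E$, (26) gives $z_j\le C$ for $j<j_*$, so $\lambda([0,T_*))\le Ch$. By (31), $1-\pi_\infty\le\lambda(\Theta)\le Ck^{1/6}B$. The average in part 2 is $\|e\|_N^2$. Both quantities are bounded outside $\mathcal E$ as well, so parts 1 and 2 follow from (37).

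For part 3, we may assume that $\mathcal E$ occurs, $B\le h\log N$ and $\pi_\infty\ge1/2$. By monotonicity, and after halving $a$, it suffices to treat $T=2^l$. The integral in (38) is then comparable to $N^{-1/2}\sum_{j\ge l}2^{-jd/2}z_j$. By (26),

$$z_j\le C(2^{-js}+k^{2/3}B),\qquad\text{where }\ k^{2/3}B\log N=o(2^{-ls}).$$

This gives the upper bound.

For positive integers $q,q'$, apply (24) separately to the ranges $j<l$, $l\le j<l+q'$ and $j\ge l+q'$. There are $O(\log N)$ indices in all, so

$$L'2^{-(l+q)s}-D\le\|(I-\Pi_{2^{l+q}})g\|\le C\sum_{l\le j<l+q'}z_j+C\big(2^{-qm}+2^{-q's}+o(1)\big)2^{-ls}.$$

Since $m>s$, we can fix first $q$ and then $q'$ so that the last term is at most half of $L'2^{-(l+q)s}$. Thus $\sum_{l\le j<l+q'}z_j\ge c2^{-ls}$, which gives the lower bound. ∎

In [4], the examples are fixed while the off-diagonal kernel values vanish, and the solution tends to the center of gravity. Here the number of examples grows at the same time, and many small off-diagonal values act together. Since $|\varepsilon_i|$ is twice the conditional probability of the label opposite to $y_i$, part 2 says that each example is weighted approximately by that probability.

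Part 3 shows that the learned weights record the unknown smoothness. The right-hand side of (38) reaches the level $1/N$ at $T=N^{1/(2s+d)}$, which is the optimal cutoff frequency.

### B. A Single Width Is Not Enough

Suppose now that (3) is maximized only over the kernels $(1-\theta)K_\infty+\theta K_t$, with $\theta\in[0,1]$ and $t\in\Theta$. This amounts to choosing one width and the quadratic soft-margin constant by the margin.

**Theorem 3:** Let $s>d/2$ and $\kappa>2s/(4s+d)$. For each sufficiently large $N$, there is a distribution satisfying (A1)–(A3) for which the single-width machine has $\|[f]-\eta\|^2\ge N^{-\kappa}$ with probability at least $1-1/N$.

For these $s$, we have $2s/(4s+d)<1/2<2s/(2s+d)$. As $s\to\infty$, the exponent of the squared error tends to one for mixtures, but stays below one half for a single width.

*Proof:* Fix $\kappa'$ with $2s/(4s+d)<\kappa'<\min\{\kappa,1/2\}$. Constants may now depend on $\kappa'$. By Weyl's law, $\Lambda$ has an eigenvalue $T\asymp N^{\kappa'/(2s)}$. Let $\varphi$ be a corresponding unit eigenfunction. Take $p$ uniform and

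$$\eta=\tfrac14+\beta\varphi,\qquad \beta=LT^{-s}.$$

Since $\sup|\varphi|\le CT^{d/2}$ by (41) below, (A1)–(A3) hold for large $N$. Also $T^d\log N/N\le N^{-1/2}\le\beta^2$.

Work on $\mathcal E$, and let $(\theta,t)$ be the selected pair. Section II-C did not use the powers of two in $\Theta$, so it applies with $\Theta$ replaced by $\{t\}$. Put

$$\Omega=\frac{\theta}{\gamma\sqrt N},\qquad \xi=(\bar t^{\,d}/N)^{1/2}\le Ck^{-1/2}.$$

Then $\Omega+\|\rho\|_N=1/(\gamma\sqrt N)\le1$. By (8), every even $m'\ge0$ satisfies

$$\|\Lambda^{m'}g\|\le C_{m'}\bar t^{\,m'}\Omega/\xi.\tag{39}$$

We compare with the candidate $t=0$. The constant $1/4$, together with spikes of heights $y_i-1/4$, fits all labels. For mixing weight $\theta'$, its squared norm is at most $1/(16\theta')+N\|y-1/4\|_N^2/(1-\theta')$. Optimizing $\theta'$ gives $1/\gamma\le1/4+\sqrt N\|\varepsilon+\beta\varphi\|_N$. By (10), and by (13) with $S=T$,

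$$(\Omega+\|\rho\|_N)^2\le\|\varepsilon\|_N^2+C\beta^2.$$

Since $\|\rho\|_N\ge c$, the last inequality in (18) yields

$$c\Omega+\|e\|_N^2\le2\langle\varepsilon,v\rangle_N+C\beta^2.\tag{40}$$

Take $S=\max\{T,\bar tk^{1/(10d)}\}$ and $\omega^2=S^d\log N/N$. Then $\omega^2\le\beta^2+k^{13/30}\xi^2=\beta^2+o(\xi)$. By (13) and (39),

$$\langle\varepsilon,v\rangle_N\le C\omega(\|v\|+\beta)+C\sqrt{\log N}\,(\bar t/S)^{m-d/2}\,\Omega,$$

and the last term is $o(\Omega)$. Similarly, (11), (18) and (39) give

$$\|v\|\le C\|e\|_N+C\beta+C(\delta\bar t)^{m-d/2}(N\delta^d)^{1/2}\,\Omega,$$

whose last term is again $o(\Omega)$. Substitution in (40) gives

$$\Omega+\|v\|^2\le C\beta^2+o(\xi).$$

In particular $\|v\|=o(1)$, so $\|g\|\ge c$. Then (39) with $m'=0$ gives $\xi\le C\Omega$. It follows that $\xi\le C\beta^2$ and $\|v\|\le C\beta$. By the choice of $\kappa'$, the first of these bounds implies $\bar t\le TN^{-a}$ for some $a>0$.

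Thus the selected width is too large to resolve $\varphi$. Indeed, split $g-1/4$ at the frequency $S'=TN^{-a/2}$, and use (39) with a large $m'$. This gives

$$\|\nabla g\|\le S'\big(C\beta+C_{m'}N^{1/2-am'/2}\big)=o(T\beta).$$

Clipping does not increase the norm of the gradient, so

$$|\langle[g],\varphi\rangle|=\frac{|\langle\nabla[g],\nabla\varphi\rangle|}{T^2-1}=o(\beta).$$

As $\langle\eta,\varphi\rangle=\beta$, we obtain $\|[f]-\eta\|^2\ge\beta^2/4\ge N^{-\kappa}$. ∎

## V. CONCLUSION

Under (A1)–(A3) on a closed smooth manifold, the kernel selection problem of [4] has a simple answer: mix the two extreme kernels with the Gaussians above a nearest-neighbor width, and maximize the margin. The orthogonal component absorbs the noise and takes almost all of the weight. The remaining weight is spread over the widths so as to give the minimax rate at every degree of smoothness. For $s>d/2$, the same criterion restricted to a single width loses a power of $N$ in squared error.

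Three restrictions remain. Lemma 5 compares Gaussian kernels with heat kernels and uses the error on the whole manifold, so it does not cover input regions with a boundary. Assumption (A2) excludes regions where the label is deterministic. Finally, we have not admitted positive widths below $1/t_N$. Whether Theorem 1 holds without these restrictions is left open.

## APPENDIX I
## PROOF OF LEMMA 1

For even $a,b\ge0$, the operators $\Lambda^a$ and $\Lambda^b$ are differential operators with smooth coefficients. The kernel of $\Lambda^aK_t\Lambda^b$ is therefore bounded by $C\bar t^{\,a+b}e^{-t^2|x-x'|^2/4}$. On $M$, the Euclidean distance is comparable to the geodesic distance $\ell=\ell(x,x')$. The integral of this bound in either variable is thus at most $C\bar t^{\,a+b-d}$. Schur's test, with $a,b\in\{0,m\}$, proves (6).

For a smooth $u$, the Cauchy–Schwarz inequality for the positive semidefinite kernel $K_t$ gives

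$$\langle\Lambda^mu,K_t\mu\rangle^2\le\langle\Lambda^mu,K_t\Lambda^mu\rangle\,\langle\mu,K_t\mu\rangle.$$

Together with (6), this proves (8).

For (7), we use the Minakshisundaram–Pleijel expansion [22, Ch. 3]. At time $1/(2t^2)$, it states that for a sufficiently large $J$ the kernel of $H_t$ equals

$$e^{-1/(2t^2)}\,t^de^{-t^2\ell^2/2}\sum_{i=0}^Jt^{-2i}a_i(x,x')+O(t^{-2}),$$

uniformly on $M\times M$. The $a_i$ are smooth and supported near the diagonal, and $a_0(x,x)=1$.

Since $|x-x'|^2=\ell^2+O(\ell^3)$, the kernel of $R_t=t^dK_t-H_t$ is bounded by

$$Ct^de^{-ct^2\ell^2}(t^2\ell^3+\ell+t^{-2})+Ct^{-2}.$$

Schur's test gives $\|R_t\|\le C/t$. By (6) and the definition of $H_t$, we also have $\|W_t^{2m}R_tW_t^{2m}\|\le C$. Now apply the three-lines theorem to $\langle W_t^zR_tW_t^zu,u'\rangle$ on $0\le\operatorname{Re}z\le2m$, where $u,u'$ are finite sums of eigenfunctions. At $z=m$, it gives (7). ∎

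## APPENDIX II
## PROOF OF LEMMA 2

A small ball of radius $a$ centered on $M$ has probability comparable to $a^d$. Chernoff's inequality and a union bound over the inputs give (9), except with probability at most $2Ne^{-ck}$.

For (10)–(12), we use a one-sided form of the usual sampling argument for Sobolev functions (cf. [23]). Take the Voronoi cells $Q$ of a maximal $\delta$-separated subset of $M$. Each has volume comparable to $\delta^d$ and diameter at most $2\delta$.

By (A1), (A2) and Chernoff's inequality, every cell contains at least $cN\delta^d$ examples of each label, and at most $CN\delta^d$ examples in total. The exceptional probability is at most $CNe^{-ck^{9/10}}$. Consequently, every function $\bar u$ that is constant on cells satisfies

$$\|\bar u\|_N\le C\|\bar u\|,\qquad \|(-y\bar u)_+\|_N\ge c\|\bar u\|,\qquad \|(1-y\bar u)_+\|_N\ge c.$$

Given a smooth $u$, let $\bar u$ equal its value at the center of each cell. Apply the Sobolev inequality to $\nabla u$ on the balls of radius $\delta$ around the centers. These balls have bounded overlap, and $m>d/2+1$. Thus, for any $\vartheta>0$,

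$$\Big(\sum_Q\delta^d\sup_Q|u-\bar u|^2\Big)^{1/2}\le C\sum_{i=1}^m\delta^i\|\Lambda^iu\|\le\vartheta\|u\|+C_\vartheta\,\delta^m\|\Lambda^mu\|.$$

Up to a constant, the left-hand side bounds both $\|u-\bar u\|$ and $\|u-\bar u\|_N$. This proves (10), and a small $\vartheta$ gives (11).

For (12), we may suppose that $\|(1-yu)_+\|_N\le1$. Then (11) gives $\|u\|\le C$. Hence $\|u-\bar u\|_N$ is as small as required once $\vartheta$, and then $\delta^m\|\Lambda^mu\|$, are sufficiently small.

Finally, the Sobolev inequality at scale $1/S$ gives

$$\sup_M|u|\le CS^{d/2}\|W_S^mu\|\qquad(S\ge1).\tag{41}$$

By duality, $W_S^{-m}\mu_\varepsilon$ is a sum of $N$ independent centered vectors in $L^2(M)$, each of norm at most $CS^{d/2}$. Its expected norm is at most $C(NS^d)^{1/2}$. By the bounded differences inequality, its norm is at most $C(NS^d\log N)^{1/2}$ with probability at least $1-N^{-3}$. A union bound over the powers of two proves (13), since changing $S$ by a factor two affects only the constant. The exceptional probabilities sum to less than $1/N$ for large $N$. ∎

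## APPENDIX III
## AN UPPER BOUND ON $\mathbb E\zeta^2$

Given the inputs, the $\varepsilon_i$ are independent and centered, with variances at most one. By (A1), (5) and Weyl's law,

$$\mathbb E\|\eta'\|_N^2\le Ch^2,\qquad \mathbb E\langle\varepsilon,\eta'\rangle_N^2\le\frac{Ch^2}{N},\qquad \frac{\mathbb E\|\Pi_T\mu_\varepsilon\|^2}{N^2}\le\frac{C\operatorname{rank}\Pi_T}{N}\le C_Ah^2.$$

The terms of $U_t$ belonging to different unordered pairs are uncorrelated. Both $K_t$ and $|t\,\partial_tK_t|$ are at most $Ce^{-t^2|x-x'|^2/4}$. Hence

$$\mathbb EU_t^2+\mathbb E(t\,\partial_tU_t)^2\le CN^2t^{-d}\qquad(t\ge1).$$

Since $\sup_{I_j}|U_t|\le|U_{2^j}|+\int_{I_j}|\partial_tU_t|\,dt$, Minkowski's inequality gives $\mathbb E\sup_{I_j}U_t^2\le CN^22^{-jd}$. The last term of (33) therefore has second moment at most $Ck^{4/3}(\log N)^2/N$, which is $o(h^2)$. Thus $\mathbb E\zeta^2\le C_Ah^2$. ∎
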